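# $L_1$ CONVERGENCE OF DENSITY ESTIMATES WHOSE KERNEL IS CHOSEN FROM THE DATA

Claude

*Autonomous unpublished manuscript*

Consider a kernel estimate of a density $f$ on $R^d$ in which both the kernel $K$ and the bandwidth matrix $H$ are functions of the sample, and let $J_n$ be its $L_1$ error. Suppose that the admissible kernels are uniformly integrable and tight, and that their $L_1$ moduli of continuity vanish uniformly at a scale $1/N_n$ with $\log N_n=o(n)$. For nonnegative kernels we prove that $J_n\to0$ if and only if $\|H\|+1/(n|\det H|)\to0$, whether convergence is meant in probability, almost surely, completely or exponentially. For signed kernels the same holds with the $L_1$ bias in place of $\|H\|$. Nothing is assumed about $f$ or about the rule that selects the kernel. The order $o(n)$ cannot be improved.

*AMS subject classifications.* Primary 62G07; secondary 60F15.

*Key words and phrases.* Density estimation, data-dependent kernel, bandwidth matrix, $L_1$ convergence, empirical characteristic function.

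## 1. Introduction.

The purpose of this paper is to show that the classical bandwidth conditions still govern $L_1$ consistency when the entire kernel, and not only its scale, is selected from the data. Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with density $f$, law $\mu$ and empirical measure $\mu_n$. A *kernel* is an integrable function with integral one. For a nonsingular matrix $H$, write $\|H\|$ for its operator norm, $|H|=|\det H|$, and $K_H(x)=|H|^{-1}K(H^{-1}x)$. The estimate is
$$f_n(x)=K_H*\mu_n(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i),$$
and its error and bias are
$$J_n(K,H)=\|K_H*\mu_n-f\|_1,\qquad \beta(K,H)=\|K_H*f-f\|_1 .$$
We say that $Y_n\to0$ *exponentially* if for each $\varepsilon>0$ there is an $r>0$ with $P(|Y_n|>\varepsilon)\le e^{-rn}$ for all large $n$.

The kernel is taken from a nonempty, nonrandom class $\mathcal K_n$. Put $\mathcal K=\bigcup_n\mathcal K_n$ and $\omega(K,s)=\sup_{|y|\le s}\|K(\cdot+y)-K\|_1$. We impose two conditions:
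$$\lim_{L\to\infty}\ \sup_{K\in\mathcal K}\int_{\{|x|>L\}\cup\{|K|>L\}}|K|=0, \tag{1}$$
$$\sup_{K\in\mathcal K_n}\omega(K,1/N_n)\to0\quad\text{for some } N_n\ge1\text{ with }\log N_n=o(n). \tag{2}$$
Condition (1) keeps the kernels on the unit scale, so that $H$ really is a bandwidth. Condition (2) limits their roughness. Any single kernel satisfies both. So does the class of all densities on the unit cube that are bounded by 2 and have Lipschitz constant $e^{\sqrt n}$ there.

**THEOREM 1.** *Assume* (1) *and* (2). *Let $f$ be any density, let $K\in\mathcal K_n$ and $H$ be any measurable functions of $X_1,\dots,X_n$, and put $J_n=J_n(K,H)$. In* (a) *and* (b), *convergence may be taken in probability, almost surely, completely or exponentially, in the same sense on both sides.*

(a) *$J_n\to0$ if and only if $\beta(K,H)+1/(n|H|)\to0$.*

(b) *If $\|H\|+1/(n|H|)\to0$, then $J_n\to0$. The converse holds if the kernels are nonnegative, or if they vanish outside a common compact set, or if the characteristic function of $f$ vanishes on no nonempty open set.*

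(c) *Let the kernels be nonnegative, let $H=H_n$ be nonrandom, and put $J_n^*=\sup_{K\in\mathcal K_n}J_n(K,H)$. The following are equivalent:* (i) *$J_n\to0$ in probability for some $f$ and some rule for selecting $K$;* (ii) *$J_n^*\to0$ in probability for every $f$;* (iii) *$J_n^*\to0$ almost surely for every $f$;* (iv) *$J_n^*\to0$ exponentially for every $f$;* (v) *$\|H\|\to0$ and $n|H|\to\infty$.*

The case of one fixed kernel and nonrandom $H=hI$ is the theorem of Devroye (1983). For a fixed kernel and a data-based $h$, see Devroye and Penrod (1984), Devroye and Györfi (1985, Chapter 6), and Broniatowski, Deheuvels and Devroye (1989). Devroye and Lugosi (2001) select kernels and bandwidth matrices from families of limited combinatorial complexity. Nonparametric choices of the kernel have been proposed by Bernacchia and Pigolotti (2011) and Panaretos and Konis (2011).

Two known arguments give some uniformity in $K$. First, the concentration inequality of Devroye (1991) and a union bound cover classes with $L_1$ metric entropy $o(n)$. For kernels with Lipschitz constant $\ell_n$ this requires $\ell_n=o(n^{1/d})$, whereas Theorem 1 allows $\ell_n=e^{o(n)}$. Second, Plancherel's identity reduces the problem to the empirical characteristic function. Csörgő and Totik (1983) showed that this is uniformly consistent up to frequencies $e^{o(n)}$, and in general no further; Alon and Roichman (1994) give a related bound on finite groups. Used directly, this argument needs $nh^d/\log(\ell_n/h)\to\infty$. We apply it within cells the size of the kernel's support and average over the cells. This splits that requirement into $nh^d\to\infty$ and $\log\ell_n=o(n)$.

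Section 3 shows that both of these are necessary for the full Lipschitz class on the cube. Section 4 drops (1) and gives an equivalence theorem for kernels with no bandwidth parameter, under a joint restriction on their spread and roughness. Section 5 treats discrimination.

## 2. Proof of Theorem 1.

Lemmas 1 and 2 contain the main inequality, and Lemma 3 uses it to bound the random part of the error. Lemma 4 deals with the bias. Lemmas 5 and 6 show that no choice of kernel can make up for a bandwidth that is too small.

We write $\lambda$ for Lebesgue measure, $\nu_n=\mu_n-\mu$, and $\hat g(t)=\int e^{-2\pi i t\cdot x}g(x)\,dx$. By (1), $C=\sup_{\mathcal K}\|K\|_1<\infty$. All suprema are measurable, by continuity and the separability of $L_1$. Let $\xi_1,\xi_2,\dots$ be independent symmetric signs, independent of the data. We use the standard symmetrization inequalities, each with constant 2 (Ledoux and Talagrand, 1991, Section 6.1).

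Suppose that $Y=\sup_G\|G*\mu_n-g_G\|_1$, where $G$ runs over a nonrandom class with $\|G\|_1\le C$, and the $g_G$ are nonrandom and bounded in $L_1$. Changing one observation changes $Y$ by at most $2C/n$. The bounded difference inequality (McDiarmid, 1989), applied as in Devroye (1991), gives
$$P(Y-EY\ge t)\le e^{-nt^2/(2C^2)},\qquad P(EY-Y\ge t)\le e^{-nt^2/(2C^2)},\qquad t>0. \tag{3}$$

A *box* is a set $B=D[-1,1]^d$ with $D$ nonsingular. Its *cells* are the sets $D(2j+[-1,1)^d)$, $j\in Z^d$. They partition $R^d$.

**LEMMA 1.** (*An inequality for random signs*). *Let $B$ be a box and $\phi$ a square integrable density. Let $x_1,\dots,x_m$, $m\le n$, be points occupying $k$ cells of $B$, and put $\sigma=\sum_i\xi_i\delta_{x_i}$. For each $u\ge0$ there is a random variable $W\ge0$ with $EW\le4e^{-u/4}\|\phi\|_2^2$ such that*
$$\|G*\phi*\sigma\|_1^2\le 2^dn\lambda(B)\{(2k+u)\|G\|_2^2+W\|G\|_1^2\}$$
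*simultaneously for all $G\in L_1\cap L_2$ for which $G*\phi$ vanishes outside $B$.*

PROOF OF LEMMA 1. Let $\sigma_j$ be the part of $\sigma$ in the $j$th occupied cell, and $n_j$ the number of points there. The function $G*\phi*\sigma_j$ vanishes outside a set of measure $2^d\lambda(B)$. Two applications of the Cauchy–Schwarz inequality, followed by Plancherel's identity, give
$$\begin{aligned}\|G*\phi*\sigma\|_1^2&\le2^d\lambda(B)\Big(\sum_j\|G*\phi*\sigma_j\|_2\Big)^2\\&\le2^dn\lambda(B)\sum_j\frac{\|G*\phi*\sigma_j\|_2^2}{n_j}=2^dn\lambda(B)\int|\hat G|^2|\hat\phi|^2Z,\end{aligned} \tag{4}$$
where $Z(t)=\sum_j|\hat\sigma_j(t)|^2/n_j$.

Fix $t$. The $k$ terms of $Z(t)$ are independent. Each has the form $|S|^2$, where $S=n_j^{-1/2}\sum_i\xi_iv_i$ and the $v_i$ are $n_j$ unit vectors in $R^2$. Let $\gamma$ be an independent standard normal vector in $R^2$. By $\cosh y\le e^{y^2/2}$ and Jensen's inequality,
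$$Ee^{|S|^2/4}=Ee^{\gamma\cdot S/\sqrt2}\le E\exp\Big\{\frac1{4n_j}\sum_i(\gamma\cdot v_i)^2\Big\}\le\frac1{n_j}\sum_iEe^{(\gamma\cdot v_i)^2/4}=\sqrt2 .$$
Hence $Ee^{Z(t)/4}\le2^{k/2}$. Since $y_+\le4e^{y/4}$, we get $E(Z(t)-2k-u)_+\le4e^{-u/4}$.

Define $W=\int|\hat\phi|^2(Z-2k-u)_+$. It does not depend on $G$, and its mean is at most $4e^{-u/4}\|\phi\|_2^2$. Because $|\hat\phi|\le1$ and $|\hat G|\le\|G\|_1$, the integral in (4) is at most $(2k+u)\|G\|_2^2+W\|G\|_1^2$. □

**LEMMA 2.** (*A bound that is uniform in the kernel*). *Let $\mathcal B$ be a family of $p$ boxes contained in $Q=[-R,R]^d$, and let $\phi$ be a density with $1\le\|\phi\|_2<\infty$. Let $\Gamma$ be a class of functions $G$ with $\|G\|_1\le C$ and $\|G\|_2^2\le M$. Suppose that for each $G\in\Gamma$ there is a $B\in\mathcal B$ such that $G*\phi$ vanishes outside $B$ and $\lambda(B)\|G\|_2^2\le\Lambda$. Then, with $c_d$ depending only on $d$,*
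$$E\sup_{G\in\Gamma}\|G*\phi*\nu_n\|_1\le2C\mu(Q^c)+c_d\left\{\frac{R^d(M+C^2)+\Lambda\log(4p\|\phi\|_2^2)}{n}\right\}^{1/2}.$$

PROOF OF LEMMA 2. By symmetrization, the left side is at most
$$\frac2n\,E\sup_G\Big\|G*\phi*\sum_i\xi_i\delta_{X_i}\Big\|_1 .$$
The observations outside $Q$ contribute at most $2C\mu(Q^c)$.

Condition on the sample, and let $\sigma$ be the sum over the observations in $Q$. For each $B\in\mathcal B$ apply Lemma 1 with $u=4\log(4p\|\phi\|_2^2)$. The resulting variables satisfy $E\sum_BW_B\le1$. A cell of $B$ that meets $Q$ lies in $[-3R,3R]^d$, so $k\lambda(B)\le(6R)^d$. Therefore
$$\sup_G\|G*\phi*\sigma\|_1^2\le2^dn\Big\{2(6R)^dM+\Lambda u+(2R)^dC^2\sum_BW_B\Big\}.$$
Take expectations and use Jensen's inequality. □

We shall need to discretize the bandwidth. Fix $R_0\ge1$. If $\|H\|\le R_0$ and $n|H|\ge1$, then $\|H^{-1}\|\le nR_0^{d-1}$. Let $H'$ be obtained by rounding the entries of $H$ to multiples of $n^{-2}$. Then $\|H^{-1}H'-I\|\le dR_0^{d-1}/n$. Thus, for all $n$ larger than a number depending on $d$ and $R_0$, the matrix $H'$ is nonsingular and
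$$\|H'\|\le2R_0,\qquad\|(H')^{-1}H\|\le2,\qquad|H'|\le2|H|. \tag{5}$$
The set $\mathcal H_n$ of all these $H'$ has $O(n^{2d^2})$ elements.

**LEMMA 3.** *Assume* (1) *and* (2). *Given $R_0\ge1$ and $\varepsilon>0$, for all sufficiently large $\kappa$,*
$$\limsup_nE\sup\{\|K_H*\nu_n\|_1:K\in\mathcal K_n,\ \|H\|\le R_0,\ n|H|\ge\kappa\}\le\varepsilon .$$

PROOF OF LEMMA 3. Let $\eta>0$ and $\kappa\ge1$. By (1), choose $L$ so that $K^\circ=KI_{\{|x|\le L,\,|K|\le L\}}$ satisfies $\|K-K^\circ\|_1\le\eta$ for all $K\in\mathcal K$. For $K$ and $H$ as in the statement, put $G=(K^\circ)_H$. Then
$$\|G\|_1\le C,\qquad\|G\|_2^2\le LC/|H|\le LCn/\kappa .$$
Let $\phi$ be the uniform density on the ball of radius $1/(n^2N_n)$ about the origin. For large $n$, every $y$ in this ball has $|H^{-1}y|\le1/N_n\le1$. Consequently,
$$\|K_H-G*\phi\|_1\le\omega(K,1/N_n)+\eta, \tag{6}$$
and $G*\phi$ vanishes outside $H\{|x|\le L+1\}$. By (5), this set lies in the box $B=(2L+2)H'[-1,1]^d$, and
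$$\lambda(B)\|G\|_2^2\le2(4L+4)^dLC=:\Lambda .$$

Choose $R$, independent of $n$ and $\kappa$, so large that $Q$ contains all these boxes and $\mu(Q^c)\le\eta$. The number $p$ of boxes is polynomial in $n$. Hence
$$\log(4p\|\phi\|_2^2)=d\log N_n+O(\log n)=o(n).$$
By Lemma 2, (2) and (6), the upper limit in the statement is at most
$$2\eta+2C\eta+c_d(R^dLC/\kappa)^{1/2}.$$
Take $\eta$ small, and then $\kappa$ large. □

**LEMMA 4.** (*The bias*). *Assume* (1).

(a) *$\sup_{K\in\mathcal K}\beta(K,H)\to0$ as $\|H\|\to0$.*

(b) *There is an $R_0\ge1$ such that $\|K_H*\pi-f\|_1\ge1/2$ whenever $K\in\mathcal K$, $\|H\|>R_0$ and $\pi$ is a probability measure.*

(c) *Under any of the three conditions in Theorem* 1(b), *$\inf\{\beta(K,H):K\in\mathcal K,\ \|H\|\ge\varepsilon\}>0$ for every $\varepsilon>0$.*

PROOF OF LEMMA 4. Part (a) follows from (1), the continuity of translation in $L_1$, and
$$\beta(K,H)\le C\omega(f,L\|H\|)+2\int_{|x|>L}|K|. \tag{7}$$

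For (b), take $S=\{|x|\le\rho\}$ with $\mu(S)\ge3/4$, and take $L$ such that the supremum in (1) is at most $1/8$. For every $y$, the set $\{z:|Hz+y|\le\rho\}$ lies in a slab of width $2\rho/\|H\|$. Thus
$$\int_S|K_H(x-y)|\,dx\le\tfrac18+(2L)^d\rho/\|H\| .$$
This is at most $1/4$ when $\|H\|$ is large. In that case $\int_S|K_H*\pi|\le1/4$, which proves (b).

For (c), suppose that $\beta(K^m,H_m)\to0$ and $\|H_m\|\ge\varepsilon$. By (b), we may assume that $H_m\to H\ne0$, where $H$ may be singular. By (1) and the Dunford–Pettis theorem, we may assume that $K^m$ converges weakly in $L_1$ to a kernel $K$. Nonnegativity and a common compact support pass to the limit. The Fourier transforms of the $K^m$ are equicontinuous by (1), so
$$\hat K(H^Tt)\hat f(t)=\hat f(t)\quad\text{for all }t.$$
Choose $t_0$ with $v=H^Tt_0\neq0$. Then $\hat K(av)=1$ for all real $a$ near zero. This is impossible if $K$ is a density. In the other two cases $\hat K(av)=1$ for all real $a$, by analyticity and by continuity respectively. This contradicts the Riemann–Lebesgue lemma. □

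**LEMMA 5.** (*A lower bound for a nonrandom kernel*). *Choose $\theta$ with $\mu\{f\le\theta\}\ge1/2$. For all $G,g\in L_1$ and all Borel sets $A$ of finite measure,*
$$E\|G*\mu_n-g\|_1\ge\frac{\int_A|G|}{16\{1+2n\theta\lambda(A)\}^{1/2}}-\frac{\|G\|_1}{4\sqrt n}.$$

PROOF OF LEMMA 5. Call the left side $\Delta$. Jensen's inequality gives $\|G*f-g\|_1\le\Delta$, so $E\|G*\nu_n\|_1\le2\Delta$. By symmetrization and $E|\sum\xi_i|\le\sqrt n$,
$$E\Big\|n^{-1}\sum_i\xi_iG(\cdot-X_i)\Big\|_1\le4\Delta+\|G\|_1/\sqrt n. \tag{8}$$
Let $U(x)$ be the number of $i$ with $x-X_i\in A$. We use Khintchine's inequality $E|\sum\xi_ia_i|\ge\frac12(\sum a_i^2)^{1/2}$ and then the Cauchy–Schwarz inequality. The left side of (8) is at least
$$\frac1{2n}E\int\sum_{i:\,x-X_i\in A}\frac{|G(x-X_i)|}{U(x)^{1/2}}\,dx=\frac12\int_A|G(y)|\,E\{U(X_1+y)^{-1/2}\}\,dy .$$
Given the event $f(X_1)\le\theta$, the density of $X_1$ is at most $2\theta$. The conditional mean of $U(X_1+y)$ is therefore at most $1+2n\theta\lambda(A)$. By Jensen's inequality,
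$$E\{U(X_1+y)^{-1/2}\}\ge\tfrac12\{1+2n\theta\lambda(A)\}^{-1/2}.$$
Combine this with (8). □

**LEMMA 6.** *Assume* (1), *and let $R_0,\kappa\ge1$. There are $c,r>0$ such that for all large $n$, with probability at least $1-e^{-rn}$, we have $J_n(K,H)\ge c$ for all $K\in\mathcal K$ and all $H$ with $\|H\|\le R_0$ and $n|H|\le\kappa$.*

PROOF OF LEMMA 6. We smooth the estimate so as to reduce the problem to a compact family of kernels. Let $\psi$ be the uniform density on the unit ball, and let $\mathcal F$ consist of all $\Phi=\psi*K_D$ with $K\in\mathcal K$, $D$ nonsingular and $\|D\|\le2$. These functions satisfy
$$\int\Phi=1,\quad\|\Phi\|_1\le C,\quad\omega(\Phi,s)\le C\omega(\psi,s),\quad\int_{|x|>2L+1}|\Phi|\le\int_{|x|>L}|K| .$$
By the Kolmogorov–Riesz theorem, $\mathcal F$ is totally bounded in $L_1$. Also, there is a ball $S$ with $\int_S|\Phi|\ge1/2$ for all $\Phi\in\mathcal F$.

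For $\Phi\in\mathcal F$ and $H'\in\mathcal H_n$ with $n|H'|\le2\kappa$, put
$$Y(\Phi,H')=\|\Phi_{H'}*\mu_n-\psi_{H'}*f\|_1 .$$
Define $c$ by $4c=\frac1{32}\{1+4\kappa\theta\lambda(S)\}^{-1/2}$. Lemma 5 with $A=H'S$ shows that, for large $n$, all these variables have mean at least $3c$. Apply (3) to each pair $(\Phi,H')$ with $\Phi$ in a fixed finite $c$-net of $\mathcal F$. There are polynomially many such pairs. So, outside an event of exponentially small probability, $Y\ge2c$ on the net, and hence $Y\ge c$ for all pairs.

Now let $K$ and $H$ be as in the statement, with $n\ge\kappa$. Increase the singular values of $H$, keeping them at most $R_0$, to obtain $H_1$ with $n|H_1|=\kappa$ and $\|H_1^{-1}H\|\le1$. Let $H'\in\mathcal H_n$ be the rounding of $H_1$. By (5), $n|H'|\le2\kappa$, and $D=(H')^{-1}H$ has norm at most 2. Since $\psi_{H'}*K_H=(\psi*K_D)_{H'}$,
$$J_n(K,H)\ge\|\psi_{H'}*(K_H*\mu_n-f)\|_1=Y(\psi*K_D,H')\ge c.\qquad\square$$

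PROOF OF THEOREM 1. Put $T_n(K,H)=\beta(K,H)+1/(n|H|)$. We claim that for every $\varepsilon\in(0,1)$ there are $\delta,r>0$ with the following property. For large $n$, outside one event of probability at most $e^{-rn}$, all $K\in\mathcal K_n$ and all nonsingular $H$ satisfy
$$T_n(K,H)\le\delta\ \Rightarrow\ J_n(K,H)\le\varepsilon,\qquad J_n(K,H)\le\delta\ \Rightarrow\ T_n(K,H)\le\varepsilon. \tag{9}$$

Take $R_0$ from Lemma 4(b). By Lemma 3 and (3), there is a $\kappa\ge3/\varepsilon$ such that, outside an exponentially small event,
$$|J_n(K,H)-\beta(K,H)|\le\varepsilon/3\quad\text{whenever }K\in\mathcal K_n,\ \|H\|\le R_0,\ n|H|\ge\kappa. \tag{10}$$
Discard also the exceptional event of Lemma 6, take $c$ from that lemma, and let $0<\delta<\min(c,1/\kappa)$. Either hypothesis in (9) forces $\|H\|\le R_0$, by Lemma 4(b) with $\pi=\mu$ or $\pi=\mu_n$. Either one also forces $n|H|\ge\kappa$: the first by the definition of $T_n$, the second by Lemma 6. Both conclusions now follow from (10).

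For any data-based pair, (9) gives
$$P(J_n>\varepsilon)\le P(T_n>\delta)+e^{-rn},\qquad P(T_n>\varepsilon)\le P(J_n>\delta)+e^{-rn}.$$
This proves (a) for convergence in probability and for complete and exponential convergence. The almost sure case follows from (9) and the Borel–Cantelli lemma.

Part (b) follows from (a) and Lemma 4(a), (c). In part (c), (i) implies (v) by (b), and (v) implies (iv) by Lemma 4(a) and (9). The implications (iv) ⇒ (iii) ⇒ (ii) ⇒ (i) are immediate. □

REMARK 1. Assume (1), (2) and (v), with $H$ nonrandom. Lemmas 3 and 4(a) give $EJ_n^*\to0$, even for signed kernels. By (3),
$$P(J_n^*>\varepsilon)\le\exp\{-n(\varepsilon-o(1))^2/(2C^2)\}.$$
This is the exponent that the bounded difference inequality gives for a single kernel.

REMARK 2. The converse in Theorem 1(b) does need a side condition. If $\hat K=1$ on the support of $\hat f$, then $\beta(K,I)=0$, and by (a) the estimate with $H=I$ is consistent.

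## 3. The limit on roughness.

For Lipschitz kernels the two classical conditions are joined by exactly one more. In particular, $o(n)$ in (2) cannot be replaced by $cn$ for any $c>0$.

**THEOREM 2.** *Let $\mathcal K_n$ consist of all densities on $[0,1]^d$ that are bounded by 2 and are Lipschitz on this cube with constant $\ell_n\ge1$. Let $H=hI$ with $h=h_n$ nonrandom, and let $f$ be any density. Then $J_n^*\to0$ in probability, or equivalently exponentially, if and only if*
$$h\to0,\qquad nh^d\to\infty,\qquad\log\ell_n=o(n).$$

The necessity of the third condition parallels the converse theorem of Csörgő and Totik (1983). We use the Fejér kernel argument for power sums; see Montgomery (1994, Chapter 5).

PROOF OF THEOREM 2. We have $\omega(K,s)\le(\ell_n+4d)s$ on $\mathcal K_n$. So the three conditions give (1), and (2) with $N_n=n\ell_n$, and Theorem 1 yields exponential convergence.

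Conversely, suppose that $J_n^*\to0$ in probability. The uniform density belongs to every $\mathcal K_n$, so Theorem 1 applied to this one kernel gives $h\to0$ and $nh^d\to\infty$. Assume that $\log\ell_n\ge2cn$ along a subsequence, for some $c>0$, and put $N=\lfloor e^{cn}\rfloor$. For large $n$ in the subsequence, $\mathcal K_n$ contains
$$K^j(x)=(1+\cos2\pi jx_1)I_{[0,1]^d}(x),\qquad1\le j\le N.$$
The Fourier transform of $K^j$ equals $1/2$ at $je_1$, where $e_1$ is the first unit vector. Therefore
$$J_n(K^j,hI)\ge\tfrac12|s_j|-|\hat f(je_1/h)|,\qquad s_j=\hat\mu_n(je_1/h). \tag{11}$$
The last term in the inequality tends to zero uniformly in $j\ge1$.

For a positive integer $k$, the multinomial theorem gives
$$s_j^k=\sum_{l=1}^mp_le^{ij\alpha_l},\qquad m=\binom{n+k-1}{k},$$
where the probability vector $(p_l)$ and the real numbers $\alpha_l$ do not depend on $j$. The Fejér kernel $F(\alpha)=\sum_{|j|\le N}(1-|j|/(N+1))e^{ij\alpha}$ is nonnegative, and $F(0)=N+1$. Hence
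$$1+N\max_{1\le j\le N}|s_j|^{2k}\ge\sum_{l,l'}p_lp_{l'}F(\alpha_l-\alpha_{l'})\ge(N+1)\sum_lp_l^2\ge\frac{N+1}m .$$

Choose $a>0$ with $a\log\{e(1+1/a)\}<c$, and let $k=\lceil an\rceil$. Then $m\le\{e(1+1/a)\}^k$, so $2m\le N$ for large $n$. It follows that
$$\max_{1\le j\le N}|s_j|^2\ge(2m)^{-1/k}\ge\{2e(1+1/a)\}^{-1}.$$
By (11), $J_n^*$ is bounded away from zero along the subsequence, for every sample. This is a contradiction. □

## 4. Kernels without a bandwidth.

Lemma 2 also applies to kernels that mix many scales, or that occupy only a small part of the smallest box containing them. For such kernels the role of $nh^d\to\infty$ is played by a condition on their height. Let $\mathcal G_n$ be a nonempty class of kernels with $\|G\|_1\le C$. Suppose that there are $b_n\to0$ and $N_n\ge1$ such that
$$\sup_{G\in\mathcal G_n}\Big\{\int_{|x|>b_n}|G|+\omega(G,1/N_n)\Big\}\to0. \tag{12}$$
In this section $J_n^*=\sup_{G\in\mathcal G_n}\|G*\mu_n-f\|_1$.

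**THEOREM 3.** *Assume* (12).

(a) *If $b_n^d\log N_n=O(1)$, the following are equivalent:* (i) *$J_n^*\to0$ in probability for some $f$;* (ii) *$J_n^*\to0$ exponentially for every $f$;* (iii) *for every $a>0$,*
$$\sup_{G\in\mathcal G_n}\int_{|G|>an}|G|\to0 .$$

(b) *If $nb_n^d\to\infty$ and $b_n^d\log N_n/\log n\to\infty$, there are classes of densities satisfying* (12) *and* (iii) *for which $J_n^*\to2$ in probability when $f$ is uniform on $[0,1]^d$.*

REMARK 3. Part (a) covers, for example, all densities that vanish outside the ball of radius $(\log n)^{-1/d}$, have a Lipschitz constant polynomial in $n$, and are bounded by a given sequence $M_n=o(n)$. Unlike Theorem 1, it asserts necessity only for the supremum over the class, not for each selection rule. The range between (a) and (b), a factor $\log n$, is left open.

PROOF OF THEOREM 3. (a) Clearly (ii) implies (i). Assume (i). Since $J_n^*\le C+1$, we have $EJ_n^*\to0$. The set $A=\{|G|>an\}$ has measure at most $C/(an)$, so Lemma 5 gives
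$$\int_A|G|\le16(1+2\theta C/a)^{1/2}\{EJ_n^*+C/(4\sqrt n)\}.$$
This proves (iii).

Assume (iii). By (12) and the argument for (7), $\sup_G\|G*f-f\|_1\to0$. Moreover $1/N_n<2b_n$ for large $n$. Otherwise a translation of length $2b_n$ would give $\omega(G,1/N_n)\ge2-o(1)$ along a subsequence, contrary to (12).

Fix $a>0$. Put $G^\circ=GI_{\{|x|\le b_n,\,|G|\le an\}}$, and let $\phi$ be uniform on the ball of radius $1/N_n$. Then $\sup_G\|G-G^\circ*\phi\|_1\to0$, and $G^\circ*\phi$ vanishes outside the box $[-3b_n,3b_n]^d$. Apply Lemma 2 with $p=1$, $M=Can$ and $\Lambda=(6b_n)^dCan$. Since $b_n^d\log N_n=O(1)$, for each fixed $R$,
$$\limsup_nEJ_n^*\le2C\mu(Q^c)+c'\{a(R^d+1)\}^{1/2},$$
where $c'$ depends on neither $a$ nor $R$. Let $a\to0$ and then $R\to\infty$. We obtain $EJ_n^*\to0$, and (3) gives (ii).

(b) The construction rests on the slow growth of sumsets in a commutative group, which is also the standard obstruction to expansion in abelian Cayley graphs (Alon and Roichman, 1994). Let $b=1/\lceil\sqrt d/b_n\rceil$, and divide the unit cube into $q=b^{-d}$ cubes of side $b$. The hypotheses allow us to choose integers $k=k_n\to\infty$ with
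$$kq\le n,\qquad kq\log n=o(\log N_n).$$
Let $\mathcal G_n$ consist of all densities $G$ on $[0,b)^d$ with
$$\|G\|_2^2\le nk^{-1/4},\qquad\omega(G,1/N_n)\le4d\,n^{1+kq}/N_n. \tag{13}$$
This class contains the uniform density on $[0,b)^d$. It satisfies (12), and it satisfies (iii) because $\int_{G>an}G\le k^{-1/4}/a$.

Let $n_j\ge1$ be the number of observations in the $j$th occupied cube. Let $\mathcal A$ be the set of vectors $(a_1,\dots,a_n)$ of nonnegative integers whose entries sum to $k$ over the observations in each occupied cube. Its cardinality is
$$m=\prod_j\binom{n_j+k-1}{k}\le n^{kq}.$$
Define $w$ by $w^d=\sqrt k/(nm)$, so that $n^{-1-kq}\le w\le b$. Given the data, let $G$ be the density on $[0,b)^d$ of
$$\sum_ia_iX_i+V\pmod{bZ^d},$$
where $a$ is uniform on $\mathcal A$ and $V$ is independent and uniform on $[0,w)^d$.

Each of the $m$ components of this mixture is a product of uniform densities on at most two intervals of total length $w$. Thus $\omega(G,s)\le4ds/w$, which gives the second inequality in (13). Given the cubes to which the observations belong, the $X_i$ are independent and uniform modulo $bZ^d$. For $a\neq a'$, the sum $\sum(a_i-a_i')X_i$ is then uniform as well, so two different components have expected inner product $q$. Hence
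$$E\|G\|_2^2\le\frac1{mw^d}+q\le\frac{2n}{\sqrt k}.$$
By Markov's inequality, $P(G\in\mathcal G_n)\to1$.

Let $\mathcal A_j$ be defined like $\mathcal A$, but with sum $k+1$ in the $j$th cube. It has $m(n_j+k)/(k+1)$ elements. For $X_i$ in that cube, all the functions $G(\cdot-X_i)$ are supported in one cube of side $2b$. Modulo $bZ^d$, they are supported in the union of the sets $\sum_la_lX_l+[0,w)^d$, $a\in\mathcal A_j$. So $G*\mu_n$ vanishes outside a set of measure at most
$$2^dw^dm\sum_j\frac{n_j+k}{k+1}\le2^d\,\frac{\sqrt k}{n}\cdot\frac{n+kq}{k}\le\frac{2^{d+1}}{\sqrt k}.$$
As $f\le1$, we conclude that $\|G*\mu_n-f\|_1\ge2(1-2^{d+1}/\sqrt k)\to2$. □

## 5. Discrimination.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times\{1,\dots,m\}$. The kernel rule assigns to $x$ the smallest label $y$ that maximizes
$$f_{ny}(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i)I_{\{Y_i=y\}}.$$
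Let $L_n$ be its conditional probability of error given the data, and $L^*$ the Bayes error. Devroye (1983) proved that $L_n\to L^*$ completely for a fixed kernel when $X$ has a density, $h\to0$ and $nh^d\to\infty$. The next result allows the kernel and the matrix to be fitted to the labelled sample in any way, for instance by minimizing the number of training errors.

**THEOREM 4.** *Assume* (1) *and* (2), *and let $X$ have a density. Let $K\in\mathcal K_n$ and $H$ be measurable functions of the labelled data. For every $\varepsilon>0$ there are $\delta,r>0$ such that, for all large $n$,*
$$P(L_n-L^*>\varepsilon)\le P\{\|H\|+1/(n|H|)>\delta\}+e^{-rn}.$$

PROOF OF THEOREM 4. Put $g_y(x)=f(x)P(Y=y\mid X=x)$. If the rule chooses $y$ at $x$ and the Bayes rule chooses $z\ne y$, then
$$g_z(x)-g_y(x)\le|g_z(x)-f_{nz}(x)|+|f_{ny}(x)-g_y(x)|.$$
Integration gives
$$L_n-L^*\le\sum_y\|K_H*g_y-g_y\|_1+\sum_y\|K_H*\nu_{ny}\|_1,$$
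where $\nu_{ny}=n^{-1}\sum_iI_{\{Y_i=y\}}\delta_{X_i}-g_y\,d\lambda$.

The first sum is uniformly small when $\|H\|$ is small, by (7) applied to $g_y$. Lemma 2 holds for $\nu_{ny}$ in place of $\nu_n$: after symmetrization, Lemma 1 is applied to the observations in $Q$ with label $y$. Lemma 3 and inequality (3) therefore hold for $\nu_{ny}$ too. So if $\delta$ is small, then outside an exponentially small event both sums are at most $\varepsilon/2$, simultaneously for all $K\in\mathcal K_n$ and all $H$ with $\|H\|+1/(n|H|)\le\delta$. □
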